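\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{geometry}
\usepackage{parskip}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\let\leq\leqslant
\let\geq\geqslant

\newcommand{\R}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}^{n-1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Harm}{\mathcal{H}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\dualradon}{\mathcal{R}^*}
\newcommand{\B}{\mathsf{B}^\alpha}
\newcommand{\sfL}{\mathsf{L}^{\alpha}}
\newcommand{\sfN}{\mathsf{N}^\alpha}
\newcommand{\dotN}{\dot{\mathsf{N}}^\alpha}
\newcommand{\PS}{\mathsf{PS}}
\newcommand{\D}{\mathrm{D}_\ell^\alpha}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\newcommand{\norm}[2]{\lVert #1\mid #2\rVert}
\newcommand{\mixed}[1]{\lVert #1\rVert_{1,\infty}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
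\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{Why do Barron functions have ADZ smoothness?\\[1ex]
\large A short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}\label{sec:intro}

Fix integers $n\geq2$ and $\alpha\geq1$, and write $\F\{\phi\}(x)=\int\phi(u)e^{i\ip{u}{x}}\,du$.

On a ball, shallow neural networks with $m$ neurons approximate the members of the Barron space $\B=\{\F\{\phi\}:\phi,\lvert\cdot\rvert^\alpha\phi\in\ell_1(\R^n)\}$ at the rate $m^{-1/2}$, whatever the dimension \cite{barron}. Schavemaker \cite{adz} attributes this to a nonclassical kind of smoothness, measured by the ADZ space $\sfL$. To test a function for it, one expands the function in spherical harmonics, applies a Mellin multiplier of order $\alpha+(n-1)/2$ to each term, and Abel sums the results. The main theorem of that paper \cite[Thm 6.3]{adz} places $\sfL$ between $\B$ and a space $\sfN$ of infinitely wide networks:
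\begin{align}\label{eq:printed}
\B\subset\sfL\subset\sfN,\qquad\norm{f}{\sfN}\leq\norm{f}{\sfL}\leq\norm{f}{\B}.
\end{align}
We give a short proof, together with a correction that the statement needs.

The inclusion $\B\subset\sfL$ and its inequality are proved exactly as stated. \emph{The inclusion $\sfL\subset\sfN$ is false as printed}, so it cannot be proved in that form: every member of $\sfN$ vanishes at the origin, whereas $e^{-\lvert x\rvert^2}\in\B$. What the definition of $\sfN$ leaves out are the constants of an $\alpha$-fold integration. Restoring them gives a space $\dotN$, and Theorem \ref{thm:main} is the whole chain
\begin{align*}
\B\subset\sfL\subset\dotN,\qquad\norm{f}{\dotN}\leq\norm{f}{\sfL}\leq\norm{f}{\B},
\end{align*}
with the same network as in \cite{adz} and no additional hypothesis on $f$. We also settle what holds for $\sfN$ itself. A function $f\in\sfL$ lies in $\sfN$ if and only if $f(x)=O(\lvert x\rvert^\alpha)$ at the origin. In that case $\norm{f}{\sfN}\leq2\norm{f}{\sfL}$, and the factor 2 is attained.

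The proof rests on one identity. On harmonics of degree $\ell$, the dual Radon transform is a Mellin multiplier with a symbol $m_\ell$, and the symbol $\nu_\ell$ that defines $\sfL$ satisfies
\begin{align*}
\nu_\ell(s)\,m_\ell(s)=s(s-1)\cdots(s-\alpha+1).
\end{align*}
The right side is the symbol of $t^\alpha\partial^\alpha$. Composing the two operators in one order gives the first inclusion, and composing them in the other order gives the second. Since we invert neither operator, all $\ell$ and $\alpha$ are treated at once.

We know of no treatment of \eqref{eq:printed} besides \cite{adz}, but the tools are old. The action of Radon transforms on spherical harmonics is studied in \cite{ludwig,rubin}. Radon inversion is used to build networks in \cite{ito,ongie,msx}, among others. For Barron functions, a Taylor polynomial and a factor 2 already occur in \cite{kb}. We return to these works, and to what we borrow from \cite{adz}, in \S\,\ref{sec:discussion}. No result of \cite{adz} is assumed.

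Notation is fixed in \S\,\ref{sec:conventions}. We compute $m_\ell$ in \S\,\ref{sec:prelims}, recall the ADZ spaces in \S\,\ref{sec:adz}, and state and prove the theorem in \S\,\ref{sec:main}. Appendix \ref{sec:examples}, which the proof does not use, shows that each of our changes to \eqref{eq:printed} is necessary.

\section{Conventions}\label{sec:conventions}

Our notation mostly agrees with that of \cite{adz}.
\begin{itemize}
\item Functions take complex values, and $\ell_1$ is the Lebesgue space.
\item The variables $\theta,\eta,w$ range over $\sphere$, which carries its surface measure.
\item $K(r)$ is the closed ball of radius $r$ about the origin of $\R^n$.
\item $[P]$ is 1 if $P$ holds and 0 otherwise, and $\delta^{(-\alpha)}(b)\coloneqq[b>0]\,b^{\alpha-1}/(\alpha-1)!$.
\item $\partial$ is the distributional derivative in $t$, and
\[
I^\alpha G(t)\coloneqq\int_0^tG(b)\frac{(t-b)^{\alpha-1}}{(\alpha-1)!}\,db,\qquad\text{so that }\partial^\alpha I^\alpha G=G.
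\]
\item $\ell_{1,\infty}$ is the space of measurable $h$ on $\sphere\times\R$, modulo null functions, with $\mixed{h}\coloneqq\int\lVert h(w,\cdot)\rVert_\infty\,dw<\infty$.
\item A function $h$ on $\sphere\times\R$ has \emph{parity} $\pm1$ if $h(-w,-t)=\pm h(w,t)$. It is \emph{even} if it has parity $+1$.
\end{itemize}

\section{Preliminaries}\label{sec:prelims}

\subsection{Spherical harmonics}

Let $\Harm_\ell$ be the space of spherical harmonics of degree $\ell$, with dimension $d_\ell=O(\ell^{\,n-2})$ and reproducing kernel $Z_\ell$. Its members satisfy $Y(-\theta)=(-1)^\ell Y(\theta)$. The \emph{components} of $g\in\ell_1(\sphere)$ are $g_\ell(\theta)\coloneqq\int Z_\ell(\theta,w)g(w)\,dw$. For $h$ on $\sphere\times\R$ and $f$ on $\R^n$, we write $h_\ell(\theta,t)$ and $f_\ell(\theta,t)$ for the components of $w\mapsto h(w,t)$ and $w\mapsto f(tw)$, the latter with $t>0$.

We use three textbook facts. See \cite[Chs.\ 5, 6]{abr} for the first two and \cite[Ch.\ 2]{ah} for the third.
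\begin{enumerate}[label=(S\arabic*)]
\item\label{s:bound} $\lvert Z_\ell\rvert\leq d_\ell/\lvert\sphere\rvert$. Hence, if $h\in\ell_{1,\infty}$, each $h_\ell(\theta,\cdot)$ is bounded and $\mixed{h_\ell}\leq d_\ell\mixed{h}$.
\item\label{s:poisson} The Poisson integrals $P_Rg=\sum_\ell R^\ell g_\ell$, $0<R<1$, satisfy $\lVert P_Rg\rVert_1\leq\lVert g\rVert_1$ and converge to $g$ in $\ell_1(\sphere)$ as $R\uparrow1$. In particular, the components determine $g$.
\item\label{s:funk} (The formulas of Funk--Hecke and Rodrigues.) For bounded measurable $\psi$ and $Y\in\Harm_\ell$,
\begin{gather*}
2\int_{\ip{w}{\eta}>0}\psi(\ip{w}{\eta})Y(\eta)\,d\eta=Y(w)\int_0^1\psi(v)k_\ell(v)\,dv,\\
\text{where}\quad k_\ell(v)\coloneqq\frac{4\pi^{(n-1)/2}}{\Gamma(\ell+\frac{n-1}{2})}\Bigl(-\frac12\frac{d}{dv}\Bigr)^{\ell}(1-v^2)^{\ell+(n-3)/2}.
\end{gather*}
\end{enumerate}
The kernel $k_\ell$ is integrable on $(0,1)$ and bounded near 0. Define the dual Radon transform and its radial counterparts by
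\begin{align*}
\dualradon H(x)\coloneqq\int H(w,\ip{w}{x})\,dw,\qquad A_\ell\psi(t)\coloneqq\int_0^1\psi(tv)k_\ell(v)\,dv\quad(t>0).
\end{align*}

\begin{lem}\label{lem:radon}
Let $H$ be measurable, even and continuous in $t$, and suppose that $\int\max_{\lvert t\rvert\leq r}\lvert H(w,t)\rvert\,dw<\infty$ for all $r$. Then $\dualradon H$ is continuous and
\[
(\dualradon H)_\ell(\theta,\cdot)=A_\ell H_\ell(\theta,\cdot).
\]
\end{lem}
\begin{proof}
Dominated convergence gives the continuity. Since $H$ is even,
\begin{align}\label{eq:half}
\dualradon H(t\eta)=2\int_{\ip{w}{\eta}>0}H(w,t\ip{w}{\eta})\,dw.
\end{align}
Integrate against $Z_\ell(\theta,\eta)\,d\eta$. By Fubini's theorem and \ref{s:funk}, the result is
\[
\int Z_\ell(\theta,w)\int_0^1H(w,tv)k_\ell(v)\,dv\,dw=\int_0^1H_\ell(\theta,tv)k_\ell(v)\,dv.\qedhere
\]
\end{proof}

\subsection{Mellin multipliers}

Let $\PS'$ be the space of distributions $\psi$ on $(0,\infty)$ for which $\psi(e^u)$ is tempered on $\R$, and let $\M\psi\coloneqq\F\{\psi(e^u)\}$. Call $a(s)$ a \emph{symbol} if it is holomorphic and polynomially bounded on the strip $\lvert\operatorname{Re}s\rvert<\frac12$. By Cauchy's estimates, every derivative of $y\mapsto a(-iy)$ is then polynomially bounded on $\R$. Therefore
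\begin{align*}
a(t\partial)\psi\coloneqq\M^{-1}\{a(-iy)\M\psi\}
\end{align*}
defines an operator on $\PS'$, and products of symbols correspond to compositions. As $t\partial=d/du$ has the multiplier $-iy$, the notation has its usual meaning when $a$ is a polynomial. In particular, we have Euler's identity
\begin{align}\label{eq:euler}
q(t\partial)=t^\alpha\partial^\alpha,\qquad\text{where }q(s)\coloneqq s(s-1)\cdots(s-\alpha+1).
\end{align}
The function $m_\ell(s)\coloneqq\int_0^1v^sk_\ell(v)\,dv$ is holomorphic for $\operatorname{Re}s>-1$ and bounded on the strip, so it is a symbol.

\begin{lem}\label{lem:mellin}
If $\psi\in\PS'$ is a function that is bounded on every interval $(0,T)$, then $A_\ell\psi=m_\ell(t\partial)\psi$. Moreover,
\begin{align}\label{eq:m}
m_\ell(s)=\frac{2\pi^{(n-1)/2}\,\Gamma(\frac{1+s}{2})\Gamma(\frac{2+s}{2})}{\Gamma(\frac{n+\ell+s}{2})\Gamma(\frac{2-\ell+s}{2})}.
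\end{align}
\end{lem}
\begin{proof}
Put $\Psi(u)=\psi(e^u)$. The multiplier $v^{-iy}$ acts as the translation $\Psi\mapsto\Psi(\cdot+\ln v)$. So, in the variable $u$, testing $m_\ell(t\partial)\psi$ against $\omega\in C_c^\infty(\R)$ gives
\begin{align*}
\Bigl\langle\Psi\Bigm|\int_0^1\omega(\cdot-\ln v)k_\ell(v)\,dv\Bigr\rangle=\int_0^1\ip{\Psi}{\omega(\cdot-\ln v)}k_\ell(v)\,dv=\int A_\ell\psi(e^u)\omega(u)\,du.
\end{align*}
The first equality holds because the Schwartz seminorms of $\omega(\cdot-\ln v)$ grow polynomially in $\lvert\ln v\rvert$, so that the integral on the left converges in the Schwartz space. The second is Fubini's theorem, as $\Psi$ is bounded on left half-lines.

For real $s>\ell$, integrating by parts $\ell$ times produces no boundary terms and leaves a beta integral:
\begin{align*}
m_\ell(s)&=\frac{4\pi^{(n-1)/2}}{\Gamma(\ell+\frac{n-1}{2})}\,\frac{\Gamma(1+s)}{2^\ell\,\Gamma(1-\ell+s)}\int_0^1v^{s-\ell}(1-v^2)^{\ell+(n-3)/2}\,dv\\
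&=2\pi^{(n-1)/2}\,\frac{\Gamma(1+s)}{2^\ell\,\Gamma(1-\ell+s)}\,\frac{\Gamma(\frac{1-\ell+s}{2})}{\Gamma(\frac{n+\ell+s}{2})}.
\end{align*}
Apply $\Gamma(z)=2^{z-1}\pi^{-1/2}\Gamma(\frac z2)\Gamma(\frac{z+1}{2})$ with $z=1+s$ and $z=1-\ell+s$, and continue analytically in $s$.
\end{proof}

\section{ADZ spaces}\label{sec:adz}

\subsection{The operators}

The multipliers of \cite[\S\,4.1]{adz} are $N_\ell^\alpha(y)=\nu_\ell(-iy)$, where
\begin{align}\label{eq:nu}
\nu_\ell(s)\coloneqq\frac{\Gamma(\frac{n+\ell+s}{2})\Gamma(\frac{2-\ell+s}{2})}{2\pi^{(n-1)/2}\,\Gamma(\frac{1+s}{2})\Gamma(\frac{2+s}{2})}\,q(s).
\end{align}
This is a symbol. Indeed, on $\lvert\operatorname{Re}s\rvert<1$ the fraction has at most a simple pole at $0$, which $q$ cancels. It grows polynomially because the exponential factors in Stirling's formula for the four gamma functions cancel.

\begin{defn}
For $\psi\in\PS'$, let $\D\psi\coloneqq t^{-\alpha}\nu_\ell(t\partial)\psi$, a distribution on $(0,\infty)$.
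\end{defn}
This is \cite[Def.\ 4.5]{adz}, where the letter \DH{} replaces D for even $\ell\geq2$. The two parts of the next lemma correspond to the two inclusions.

\begin{lem}\label{lem:key}\leavevmode
\begin{enumerate}[(a)]
\item If $\psi$ is a bounded function on $(0,\infty)$, then $A_\ell\psi\in\PS'$ and $\D A_\ell\psi=\partial^\alpha\psi$.
\item If $\psi\in\PS'$ and $G=\D\psi$ is a bounded function, then $\partial^\alpha A_\ell I^\alpha G=\partial^\alpha\psi$.
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eq:m} and \eqref{eq:nu}, $\nu_\ell m_\ell=q$. Bounded functions lie in $\PS'$, so (a) follows from Lemma \ref{lem:mellin} and \eqref{eq:euler}.

In (b), Lemma \ref{lem:mellin} applies to $t^\alpha G=\nu_\ell(t\partial)\psi\in\PS'$. Also, $t^\alpha\partial^\alpha$ commutes with the dilations $t\mapsto tv$, so we may move it under the integral that defines $A_\ell$. Hence
\[
t^\alpha\partial^\alpha A_\ell I^\alpha G=A_\ell(t^\alpha G)=m_\ell(t\partial)\nu_\ell(t\partial)\psi=t^\alpha\partial^\alpha\psi.\qedhere
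\]
\end{proof}

\subsection{The definition}

\begin{defn}[{\cite[Def.\ 4.9]{adz}}]\label{def:adz}
A continuous function $f$ on $\R^n$ belongs to $\sfL$ if
\begin{enumerate}
\item $f_\ell(\theta,\cdot)\in\PS'$ for all $\ell$ and $\theta$;
\item $G_\ell(\theta,\cdot)\coloneqq\D f_\ell(\theta,\cdot)$, extended by $G_\ell(\theta,-t)\coloneqq(-1)^{\ell+\alpha}G_\ell(\theta,t)$, defines an element of $\ell_{1,\infty}$ for every $\ell$;
\item $\sum_\ell R^\ell\mixed{G_\ell}<\infty$ for $0<R<1$, and $\sum_\ell R^\ell G_\ell$ has a limit $h$ in $\ell_{1,\infty}$ as $R\uparrow1$.
\end{enumerate}
We call $h$ the \emph{density} of $f$, and set $\norm{f}{\sfL}\coloneqq\mixed{h}$.
\end{defn}

\begin{lem}\label{lem:density}
The density has parity $(-1)^\alpha$, and its components are $h_\ell=G_\ell$.
\end{lem}
\begin{proof}
The evaluations at the points of any conull subset of $\sphere$ span the dual of $\Harm_\ell$. So there are finitely many $\theta_j$, with $\D f_\ell(\theta_j,\cdot)$ bounded, and $Y_j\in\Harm_\ell$ such that $Y=\sum_jY(\theta_j)Y_j$ for all $Y\in\Harm_\ell$. Taking $Y=f_\ell(\cdot,t)$ and applying $\D$ gives $G_\ell(\cdot,t)=\sum_jG_\ell(\theta_j,t)Y_j\in\Harm_\ell$. Thus each $G_\ell$ has parity $(-1)^\alpha$. By \ref{s:bound}, taking components is continuous on $\ell_{1,\infty}$, so the $\ell$th component of $\sum_kR^kG_k$ is $R^\ell G_\ell$. Let $R\uparrow1$.
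\end{proof}
\begin{rem}
In \cite{adz} the third condition is imposed on $t>0$ only. This is equivalent, since by the first two conditions all $G_\ell$ have the same parity.
\end{rem}

\section{Barron spaces \& neural networks}\label{sec:main}

\subsection{Main result}

The norm of $f=\F\{\phi\}\in\B$ is $\norm{f}{\B}\coloneqq\int\lvert u\rvert^\alpha\lvert\phi(u)\rvert\,du$. The network with outer weights $h\in\ell_{1,\infty}$ and biases in $[-r,r]$ is
\begin{align*}
\net_r\{h\}(x)\coloneqq\int\!\!\int_{-r}^rh(w,b)\,\delta^{(-\alpha)}(\ip{w}{x}-b)\,db\,dw.
\end{align*}

\begin{defn}[{\cite[Def.\ 6.2]{adz}}]\label{def:N}
A continuous $f$ belongs to $\sfN$ if some $h\in\ell_{1,\infty}$ satisfies $f=\net_r\{h\}$ on $K(r)$ for every $r>0$. The infimum of $\mixed{h}$ over all such $h$ is $\norm{f}{\sfN}$.
\end{defn}
On $K(r)$ we have $\lvert\net_r\{h\}\rvert\leq\mixed{h}(2r)^\alpha/\alpha!$. Letting $r\downarrow\lvert x\rvert$ shows that
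\begin{align}\label{eq:vanish}
\lvert f(x)\rvert\leq\norm{f}{\sfN}\,(2\lvert x\rvert)^\alpha/\alpha!\qquad(f\in\sfN).
\end{align}
This is why terms of degree less than $\alpha$ have to be supplied separately.

\begin{defn}
Let $\Pi^\alpha$ be the space of continuous $p$ on $\R^n$ such that, for each $\theta$, $p(t\theta)$ is a polynomial in $t\geq0$ of degree less than $\alpha$. Define $\dotN$ and its seminorm as in Definition \ref{def:N}, but asking for each $r$ only that $f-\net_r\{h\}$ agree on $K(r)$ with a member of $\Pi^\alpha$.
\end{defn}
For example, $\Pi^1$ consists of the constants.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}[(a)]
\item $\B\subset\sfL$, and $\norm{f}{\sfL}\leq\norm{f}{\B}$ for $f\in\B$.
\item $\sfL\subset\dotN$, and $\norm{f}{\dotN}\leq\norm{f}{\sfL}$ for $f\in\sfL$. More precisely, if $f$ has density $h$, there are $p\in\Pi^\alpha$ and polynomials $p_r$ on $\R^n$ of degree less than $\alpha$ such that, for every $r>0$,
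\begin{align}\label{eq:rep}
f-p=\net_r\{h\}-p_r=\net_r\{2[b>0]h\}\qquad\text{on }K(r).
\end{align}
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:N}
In (b), $f-p\in\sfN$ and $\norm{f-p}{\sfN}\leq2\norm{f}{\sfL}$. If $f$ is $C^{\alpha-1}$ near the origin, as it is whenever $\alpha=1$ or $f\in\B$, then $p$ is its Taylor polynomial of order $\alpha-1$ there. Finally,
\[
f\in\sfN\iff f(x)=O(\lvert x\rvert^\alpha)\text{ as }x\to0\iff p=0.
\]
\end{cor}
\begin{proof}
The first claim is contained in \eqref{eq:rep}. By \eqref{eq:vanish}, $f-p=O(\lvert x\rvert^\alpha)$. The other claims follow, because a member of $\Pi^\alpha$ that is $o(\lvert x\rvert^{\alpha-1})$ at the origin is zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\fbox{Part (a)}

Let $f=\F\{\phi\}\in\B$ and write $\phi^\rho(w)\coloneqq\phi(\rho w)$ for $\rho\in\R$. For almost every $w$ we may define
\begin{align*}
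H(w,t)&\coloneqq\frac12\int_\R\lvert\rho\rvert^{n-1}\phi^\rho(w)e^{i\rho t}\,d\rho,\\
h(w,t)&\coloneqq\partial^\alpha H(w,t)=\frac12\int_\R(i\rho)^\alpha\lvert\rho\rvert^{n-1}\phi^\rho(w)e^{i\rho t}\,d\rho.
\end{align*}
The function $H$ is even, and polar coordinates give
\begin{align*}
\dualradon H=f,\qquad\mixed{H}\leq\lVert\phi\rVert_1,\qquad\mixed{h}\leq\norm{f}{\B}.
\end{align*}
So it suffices to check Definition \ref{def:adz} with this $h$. By Lemmas \ref{lem:radon} and \ref{lem:key}(a), $f_\ell(\theta,\cdot)=A_\ell H_\ell(\theta,\cdot)$ lies in $\PS'$, and $G_\ell=\partial^\alpha H_\ell=h_\ell$ for $t>0$. As $h$ has parity $(-1)^\alpha$, we have $h_\ell(\theta,-t)=(-1)^{\ell+\alpha}h_\ell(\theta,t)$, so $G_\ell=h_\ell$ for $t<0$ too.

By \ref{s:bound}, the series $\sum_\ell R^\ell h_\ell=P_Rh$ converges absolutely in $\ell_{1,\infty}$. Moving $P_R$ under the integral that defines $h$, we get
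\begin{align}\label{eq:abel}
\mixed{P_Rh-h}\leq\frac12\int_\R\lvert\rho\rvert^{n-1+\alpha}\lVert P_R\phi^\rho-\phi^\rho\rVert_1\,d\rho.
\end{align}
By \ref{s:poisson}, the norm in the integrand is at most $2\lVert\phi^\rho\rVert_1$ and tends to 0 for almost every $\rho$. Dominated convergence gives $P_Rh\to h$ in $\ell_{1,\infty}$.

\fbox{Part (b)}

Let $f\in\sfL$ have density $h$, and put $H(w,\cdot)\coloneqq I^\alpha h(w,\cdot)$. By Lemma \ref{lem:density}, $H$ is even and $H_\ell=I^\alpha G_\ell$. Also $\lvert H(w,t)\rvert\leq\lVert h(w,\cdot)\rVert_\infty\lvert t\rvert^\alpha$. By Lemmas \ref{lem:radon} and \ref{lem:key}(b), $p\coloneqq f-\dualradon H$ is therefore continuous, and its components $f_\ell-A_\ell I^\alpha G_\ell$ are annihilated by $\partial^\alpha$.

Consequently, for $\omega\in C_c^\infty(0,\infty)$, all components of the continuous function $\theta\mapsto\int p(t\theta)\,\partial^\alpha\omega(t)\,dt$ vanish. By \ref{s:poisson} it is identically zero. So $\partial^\alpha p(t\theta)=0$ on every ray, that is, $p\in\Pi^\alpha$.

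It remains to write $f-p=\dualradon H$ as a network. For $\lvert t\rvert\leq r$,
\begin{align*}
\int_{-r}^rh(w,b)\,\delta^{(-\alpha)}(t-b)\,db&=H(w,t)+\int_{-r}^0h(w,b)\frac{(t-b)^{\alpha-1}}{(\alpha-1)!}\,db,\\
\int_0^rh(w,b)\,\delta^{(-\alpha)}(t-b)\,db&=[t>0]\,H(w,t).
\end{align*}
Put $t=\ip{w}{x}$ with $x\in K(r)$ and integrate over $w$. The first line becomes $\net_r\{h\}=\dualradon H+p_r$, with $p_r$ a polynomial of degree less than $\alpha$. By \eqref{eq:half}, the second becomes $\net_r\{[b>0]h\}=\frac12\dualradon H$; at $x=0$ both sides vanish. This proves \eqref{eq:rep}, and with it $\norm{f}{\dotN}\leq\mixed{h}=\norm{f}{\sfL}$.\qed

\subsection{Discussion}\label{sec:discussion}

The argument of \cite{adz} splits $\D$ into ordinary derivatives and an invertible Mellin multiplier. Since $m_\ell(0)=0$ for even $\ell\geq2$, those degrees need a different splitting and a second integral kernel. The proof there also passes through a separate theorem for $\alpha=0$, with its own function space, and it treats the second inclusion in three cases. Keeping $\nu_\ell$ in one piece, as Lemma \ref{lem:key} does, removes all of this.

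A second saving comes from the order of the steps. In \cite[\S\,5.1]{adz} each $G_\ell$ is identified by means of Bessel functions and tables of integrals, and the function $H$ of part (a) emerges at the end as an Abel sum. We start from $H$, so no component has to be computed. The estimate \eqref{eq:abel} then replaces the approximation argument of \cite[Lemma 5.8]{adz}.

Besides the definitions and the formula for $H$, we have kept two ideas of \cite{adz}: the link between its multipliers and the operators $A_\ell$ (Lemma 5.4 there), and interpolation at finitely many directions (Lemma 5.9 there). The terms missing from \eqref{eq:printed} are lost in Lemmas 6.8 and 6.14 of that paper, where the integrations by parts omit the boundary terms at $b=-r$ and the jumps at $b=0$.

Lemma \ref{lem:radon} and formula \eqref{eq:m} are classical. See Ludwig \cite{ludwig}, and Rubin \cite[\S\S\,2.2, 4]{rubin}, who also recounts the history. Rubin likewise composes Gegenbauer integrals by multiplying their Mellin transforms \cite[Lemma 3.4]{rubin}. The formula $f=\dualradon H$ in part (a) is filtered back-projection, the form of Radon inversion behind the network representations of \cite{ito,ongie,msx}. More recently, Dus \cite{dus} adapted the viewpoint of \cite{adz} to represent Barron functions by weighted Radon measures.

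For $\alpha=2,3$, Klusowski and Barron \cite[Thms 2, 3]{kb} apply Taylor's formula to $e^{iz}$ and write a Barron function, minus its Taylor polynomial, as a network with nonnegative biases, at the cost of a factor 2. The last expression in \eqref{eq:rep} is the counterpart of their representation for all of $\sfL$.

\appendix

\section{The corrections cannot be avoided}\label{sec:examples}

The three examples below show that lower order terms are needed, that for $\alpha\geq2$ they cannot always be polynomials, and that dropping $p_r$ from \eqref{eq:rep} really costs a factor 2.

\begin{prop}\leavevmode
\begin{enumerate}[(a)]
\item The Gaussian $e^{-\lvert x\rvert^2}$ lies in $\B$ but not in $\sfN$.
\item If $\alpha\geq2$, some $f\in\sfL$ is not, on any $K(r)$, the sum of a polynomial and a network $\net_r\{g\}$ with $g\in\ell_{1,\infty}$.
\item Some $f\in\sfL\cap\sfN$ satisfies $\norm{f}{\sfN}=2\norm{f}{\sfL}>0$.
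\end{enumerate}
\end{prop}
\begin{proof}
(a) The Gaussian is the Fourier transform of a Schwartz function, and it violates \eqref{eq:vanish} at $x=0$.

For the other parts, let $H(w,t)=\chi(\lvert t\rvert)$ with $\chi\in C_c^\infty[0,\infty)$, and let $f=\dualradon H$. This function is radial, with $f(t\theta)=A_0\chi(t)$. By Lemma \ref{lem:key}(a), $f\in\sfL$ and $\norm{f}{\sfL}=\lvert\sphere\rvert\,\lVert\partial^\alpha\chi\rVert_\infty$.

(b) Take $\chi(t)=t$ near 0. Then $f(x)=m_0(1)\lvert x\rvert$ near the origin, with $m_0(1)>0$. On the other hand, for $\alpha\geq2$, differentiation under the integral shows that every $\net_r\{g\}$ is $C^1$.

(c) Take $\chi\neq0$ vanishing near 0. Then $f$ vanishes near the origin, so Corollary \ref{cor:N} gives $f\in\sfN$ and $\norm{f}{\sfN}\leq2\norm{f}{\sfL}$.

Conversely, suppose that $f=\net_r\{g\}$ on $K(r)$ for all $r$. Averaging over the spheres $\lvert x\rvert=t$ shows that the same holds with $g$ replaced by its spherical mean $g_0=g_0(b)$. At $x=0$ this says that $\int_{-r}^0g_0(b)\lvert b\rvert^{\alpha-1}\,db=0$ for all $r$, so $g_0=0$ almost everywhere on $(-\infty,0)$. By \ref{s:funk} it follows that
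\[
A_0\chi(t)=f(t\theta)=\tfrac12A_0I^\alpha g_0(t)\qquad(t>0).
\]
Now $A_0\psi(t)$ is a nonzero constant times $t^{2-n}\int_0^t\psi(b)(t^2-b^2)^{(n-3)/2}\,db$. In the variable $t^2$, this integral is a Riemann--Liouville integral of order $(n-1)/2$, so $A_0$ is injective on $C[0,\infty)$. Hence $g_0=2\partial^\alpha\chi$ on $(0,\infty)$, and
\[
\mixed{g}\geq\lvert\sphere\rvert\,\lVert g_0\rVert_\infty=2\norm{f}{\sfL}.\qedhere
\]
\end{proof}

\end{document}
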